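# DORI: High-Dimensional Inference on SVD Layers without Left Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing confidence intervals for the SVD layers of a multi-response regression assume that the singular vectors are very sparse and that the latent factors are nearly uncorrelated. The second assumption was introduced to suppress a bias term. We ask what it is worth as information, and find that under white noise it can replace the sparsity of the left factors entirely. We suggest doubly orthogonal regression inference (DORI), which gives root-$n$ intervals for entries of fully dense left factor vectors, even when the singular values cannot be estimated consistently. We determine the minimax interval length as a joint function of the factor correlation, the sparsity and the singular values. The weak orthogonality and eigengap conditions of SOFARI emerge as sharp thresholds. Beyond the ultra-sparse regime, the exact efficiency bound is the SOFARI variance plus one explicit term.

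## 1 Introduction

Multi-task learning with shared covariates is commonly described by the model
$$Y=XC+E,\qquad C=LDV^T=\sum_{j=1}^r d_jl_jv_j^T. \tag{1}$$
Here $Y$ is $n\times q$, $X$ is $n\times p$, and $LDV^T$ is the singular value decomposition (SVD) of $C$. The left factor vector $u_k=d_kl_k$ tells which covariates make up the $k$th latent factor $Xu_k$.

Uematsu et al. (2019) estimated the layers under sparsity. Zheng, Zhou, Fan and Lv (2023) then developed SOFARI, which gives confidence intervals for the entries of $u_k$, and Zheng, Zhou and Lv (2025) treated the right factors. If $L$ has $s_u$ nonzero entries, SOFARI needs $s_u^{3/2}\log(pq)=o(\sqrt n)$, or $s_u\log(pq)=o(\sqrt n)$ after sample splitting. With $\hat\Sigma=X^TX/n$, it also needs
$$\frac{d_{j+1}^2}{d_j^2}<\frac{\lambda_-}{\lambda_+}\qquad\text{and}\qquad\sum_{j>k}\frac{d_j^2}{d_k}\,|l_j^T\hat\Sigma l_k|=o(n^{-1/2}), \tag{2}$$
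where $\lambda_\pm$ bound the eigenvalues of the design. These are its eigengap and weak orthogonality conditions. The first makes a certain matrix invertible, and the second removes an intrinsic bias.

Both conditions look like by-products of one construction. Yet they restrict the model, and so they may carry information. *Can orthogonality of the latent factors do the work of sparsity, and at what rate of exchange?*

We answer this for Gaussian designs, white noise and fixed rank. Let $\rho$ bound the covariances between the normalized factors, let $C$ have at most $s$ nonzero rows, and put
$$\psi=\frac sn\log\Big(1+\frac{\sqrt p}{s}\Big).$$
For bounded singular values and a known design covariance, the minimax length of an interval for an entry of $u_k$ is of order
$$n^{-1/2}+\min(\rho,\psi).$$
Thus orthogonality alone gives root-$n$ inference, with no restriction on $s$ or $p$. For unbounded singular values, the second expression in (2) appears in the minimax rate itself. The constant $\lambda_-/\lambda_+$ in (2) is exactly where orthogonality stops helping. We also find the optimal asymptotic variance.

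Several earlier ideas enter our analysis. Bradic, Fan and Zhu (2022) obtained root-$n$ inference for one coefficient of a dense regression vector. That does not suffice here, because $u_k=Cv_k$ involves an eigenvector of the quadratic functional $C^TC$. Such functionals were studied by Verzelen and Gassiat (2018), Guo et al. (2019) and Carpentier et al. (2022), and $\psi$ is their rate. The value of knowing the noise level goes back to Ingster, Tsybakov and Verzelen (2010). We measure optimality as in Cai and Guo (2017). Finding a rotation that diagonalizes several matrices is classical in source separation (Belouchrani et al., 1997). To our knowledge, no earlier work gives intervals for dense left factors when $p\gg n$, or quantifies the information in factor orthogonality.

Section 2 constructs the estimators, Section 3 states the theory, and Section 4 discusses its scope. All proofs are in the Supplementary Material.

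## 2 Doubly orthogonal regression inference

Let $\Sigma$ be the covariance matrix of the covariates. By definition, $V$ diagonalizes $C^TC$. If the latent factors are uncorrelated, then $V$ also diagonalizes $C^T\Sigma C$. Coefficients too small to be detected spoil every estimate of the first matrix. They do no harm to the second, which equals the covariance of the responses up to a multiple of the identity.

We split the sample into folds, and $n'$ denotes the size of the fold in use. On the first fold, let $\tilde V$ maximize $\|Y\tilde V\|_F$ over $q\times r$ matrices with orthonormal columns and at most $s_v$ nonzero rows (Vu and Lei, 2013). On the other folds we use the reduced model
$$Z=Y\tilde V=XB+E\tilde V,\qquad B=C\tilde V .$$

Each estimator below is linear in a unit vector $\hat o\in\mathbb R^r$, and $\tilde V\hat o$ estimates $v_k$. The pair $(u_k,v_k)$ is defined only up to sign. In limit theorems we therefore take $v_k^T\tilde V\hat o\ge0$.

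### 2.1 DORI$_s$ under strongly orthogonal factors

Here $\Sigma$ is unknown, and the target is the first entry $u_{k,1}$. We use four equal folds. Write $X=(x^{(1)},T)$, and let $\lambda_n=c\sqrt{(\log p)/n}$ for a large constant $c$.

On the second fold, compute the eigenpairs $(\hat\zeta_j,\hat o_j)$ of $\hat G=Z^TZ/n'$, in decreasing order. On the third, compute $\hat\Xi=T^TZ/n'$. On the fourth, let $\hat\eta$ be the residual vector of the Lasso regression of $x^{(1)}$ on $T$ with penalty $\lambda_n$, and set
$$\hat M\in\arg\min\big\{\|TM\|_F:\ \|T^TTM/n'-\hat\Xi\|_{\max}\le\lambda_n\big\},$$
with $\hat M=0$ if the program is infeasible. This step is a variant of the construction of Bradic, Fan and Zhu (2022). With $Q=Z-T\hat M$, define
$$\hat\theta=\frac{Q^T\hat\eta}{\|\hat\eta\|^2},\qquad \hat u_{k,1}=\hat\theta^T\hat o_k,$$
$$\hat\varsigma^2=\frac{\|(Q-\hat\eta\hat\theta^T)\hat o_k\|^2}{\|\hat\eta\|^2}+\sum_{j\ne k}\frac{(\hat\theta^T\hat o_j)^2\,\hat\zeta_j\hat\zeta_k}{(\hat\zeta_k-\hat\zeta_j)^2}.$$

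### 2.2 DORI under a general level of orthogonality

Now $\Sigma$ is known, and the target is $a^Tu_k$ for a unit vector $a$. We use five equal folds.

If the singular values are bounded, take the pilot estimate $\tilde B=0$. Otherwise, let $\tilde B$ be the least-squares estimate with at most $s$ nonzero rows on the second fold. On the third fold, put
$$R=Z-X\tilde B,\qquad \hat\Delta=\Sigma^{-1}X^TR/n'.$$
Define $\hat\Delta'$ and $\hat\Delta''$ in the same way on the last two folds. Let $S$ index the $\min(p,3s^2)$ rows of $\hat\Delta''$ with the largest norms. With $\operatorname{sym}(M)=(M+M^T)/2$, set
$$\hat G_0=\tilde B^T\tilde B+2\operatorname{sym}(\tilde B^T\hat\Delta)+\operatorname{sym}(\hat\Delta_S^T\hat\Delta'_S),$$
$$\hat G_1=\tilde B^T\Sigma\tilde B+2\operatorname{sym}(\tilde B^T\Sigma\hat\Delta)+R^TR/n'.$$
These estimate $B^TB$ and $B^T\Sigma B+\sigma^2I$, where $\sigma^2$ is the noise variance. The DORI estimate is
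$$\hat\vartheta=a^T(\tilde B+\hat\Delta)\,\hat o, \tag{3}$$
where $\hat o$ is one of three directions.

- The *latent* direction is the $k$th eigenvector of $\hat G_1$.
- The *Euclidean* direction is the $k$th eigenvector of $\hat G_0$.
- The *hybrid* direction is the latent direction, projected off the top $k-1$ eigenvectors of $\hat G_0$ and normalized.

The guiding rule is to separate layers $j$ and $k$ through $\hat G_1$ when $\rho d_jd_k<\psi$, and through $\hat G_0$ otherwise. Section A.2 gives the precise choice.

## 3 Asymptotic properties of DORI

### 3.1 Technical conditions

The rank $r\ge2$ is fixed and known. The constants $0<\lambda_-\le\lambda_+$ and $\delta,\alpha\in(0,1/2)$ are also fixed. Everything else may depend on $n$.

**Condition 1.** The rows of $X$ are independent $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[\lambda_-,\lambda_+]$. The matrix $E$ is independent of $X$ and has independent $N(0,\sigma^2)$ entries, with $\sigma^2\in[1/2,2]$ unknown.

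**Condition 2.** The matrix $C$ has at most $s$ nonzero rows, where $s=p$ is allowed. It has at most $s_v$ nonzero columns, and $s_v\log(eq)=o(\sqrt n)$.

**Condition 3.** For given numbers $\bar d_1>\dots>\bar d_r\ge1$:

(a) $\bar d_j^2\le d_j^2\le(1+\delta)\bar d_j^2$;

(b) $\lambda_+\bar d_{j+1}^2\le(1-2\delta)\lambda_-\bar d_j^2$;

(c) either $\bar d_1=O(1)$ or $s\log(ep/s)=o(n)$.

**Condition 4 (Level of orthogonality).** For some $\rho\in[0,\lambda_+]$, we have $|l_j^T\Sigma l_m|\le\rho$ for all $j\ne m$.

Condition 3(b) is the eigengap condition in (2). Condition 4 uses $\Sigma$, because the sample version fluctuates at order $n^{-1/2}$ under a random design. The main simulation design of Zheng et al. (2023) has $\rho=0$.

Let $\mathcal C(s,\rho)$ be the set of pairs $(C,\sigma)$ satisfying Conditions 1–4. For a parameter $\vartheta$, let $\mathcal L(\vartheta,\mathcal C)$ be the smallest worst-case expected length among intervals with coverage at least $1-\alpha$ throughout $\mathcal C$. These intervals may use $\Sigma$ and the numbers defining the class.

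If $\Sigma=I$, Condition 4 holds automatically with $\rho=0$. Our lower bounds therefore concern designs on which the two notions of orthogonality differ.

**Definition 1 (Two-level design).** Let $p\to\infty$, fix $p_0\ge r$, and call the first $p_0$ coordinates the *core*. The design is two-level if the following hold.

(i) The covariance matrix $\Sigma_0$ of the core does not depend on $n$.

(ii) There are unit vectors $f_1,\dots,f_N,g_1,\dots,g_N$, with $N\asymp p$, whose supports are disjoint, lie outside the core, and have size at most two.

(iii) The variables $x^Tf_i$ and $x^Tg_i$ are uncorrelated with each other and with the core. Their variances are constants $\lambda_f\ne\lambda_g$, respectively.

The design $\Sigma_{ij}=\phi^{|i-j|}$ with $0<|\phi|<1$ is two-level. Indeed, take $f\propto e_i-\phi e_{i-1}$ and $g\propto e_i-\phi^2e_{i-2}$ on disjoint windows of three coordinates.

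**Condition 5 (For lower bounds only).** The design is two-level, $s\ge8r+2p_0$, and $a$ is a fixed unit vector supported on the core.

### 3.2 Asymptotic theory of DORI$_s$

**Theorem 1 (Inference on a dense $u_k$).** *Assume Conditions 1–4 with $s=p\to\infty$, $\bar d_1=O(1)$ and $\rho=o(n^{-1/2})$. Suppose that the first row of the unknown matrix $\Sigma^{-1}$ has $s_{\max}$ nonzero entries, with $s_{\max}\log p=o(\sqrt n)$. Then $\hat\varsigma=O_P(1)$ and, uniformly over the class,*
$$\sqrt{n'}\,(\hat u_{k,1}-u_{k,1})/\hat\varsigma\ \to\ N(0,1)\quad\text{in distribution}.$$

Like SOFARI, this result uses a sparse precision row and sparse right singular vectors. The left sparsity has disappeared. All $p$ entries of every $u_j$ may be nonzero, and $p$ may exceed every power of $n$.

### 3.3 Asymptotic theory of DORI

Put $\bar d_0=\infty$ and $\bar d_{r+1}=0$.

**Theorem 2 (Minimax length).** *Under Conditions 1–5,*
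$$\mathcal L\big(|a^Tu_k|,\mathcal C(s,\rho)\big)\asymp\frac1{\sqrt n}+\min\Big\{\rho\bar d_k,\ \frac{\psi}{\bar d_{k-1}}\Big\}+\min\Big\{\frac{\rho\,\bar d_{k+1}^2}{\bar d_k},\ \frac{\psi\,\bar d_{k+1}}{\bar d_k^2}\Big\}. \tag{4}$$
*The upper bound is attained by intervals centered at $|\hat\vartheta|$. It holds for every $\Sigma$ and every unit vector $a$, without Condition 5.*

The constants do not depend on the condition number $\bar d_1/\bar d_r$. The quantity $\rho\bar d_{k+1}^2/\bar d_k$ is the weak orthogonality quantity in (2). For example, suppose that $\psi\bar d_2/\bar d_1^2\gg n^{-1/2}$, so that sparsity alone does not suffice for the first layer. Then root-$n$ intervals exist *if and only if* $\rho\bar d_2^2/\bar d_1=O(n^{-1/2})$.

We turn to exact constants. For $j\neq k$, let
$$z_j=u_j^T\Sigma u_j,\qquad z_k=u_k^T\Sigma u_k,\qquad\beta_j=\frac{a^Tu_j}{z_k-z_j},\qquad w=\Sigma^{-1}a+\sum_{j\ne k}\beta_ju_j,$$
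and define
$$\nu_k^2=\sigma^2\Big(w^T\Sigma w+z_k\sum_{j\ne k}\beta_j^2\Big),\qquad\omega_k^2=\nu_k^2+\sigma^4\sum_{j\ne k}\beta_j^2 .$$
Here $\nu_k^2$ is the variance in Theorem 1 of Zheng et al. (2023), evaluated with $\Sigma$, $\Sigma^{-1}$, white noise and orthogonal factors. Indeed, their matrices then satisfy $W_k^{*T}a=w$ and $M_k^{*T}w=-\sum_{j\ne k}\beta_jv_j$.

**Theorem 3 (Efficiency).** *Assume Conditions 1–4 with fixed $\bar d_j$, $s\log(ep/s)=o(n)$ and $\rho=o(n^{-1/2})$.*

*(a) Use the latent direction and the least-squares pilot in (3). Give the first two folds a size $n_1=o(n)$ such that $s\log(ep/s)+\sqrt n\,s_v\log(eq)=o(n_1)$, and put all other observations in the third fold. Then, uniformly over the class,*
$$\sqrt n\,(\hat\vartheta-a^Tu_k)/\omega_k\to N(0,1)\quad\text{in distribution}.$$

*(b) Assume also Condition 5, that $\Sigma^{-1}a$ is supported on the core, and that $\sqrt n\,\psi\to\infty$. Fix $(C_0,\sigma_0)\in\mathcal C(s,0)$ with $C_0=(U_0,0)$, where $U_0=(u_1,\dots,u_r)$ is supported on the core, $d_j^2<(1+\delta)\bar d_j^2$ and $\sigma_0^2>1/2$. Let $\ell\geq 0$ be bounded, even and nondecreasing on $[0,\infty)$. Then for every $\epsilon>0$ and every sequence of estimators $T_n$,*
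$$\liminf_{n\to\infty}\ \sup\ \mathbb E\,\ell\big(\sqrt n(T_n-a^Tu_k)\big)\ \ge\ \mathbb E\,\ell\big(N(0,\omega_k^2)\big).$$
*The supremum is over $(C,\sigma)\in\mathcal C(s,0)$ with $\|C-C_0\|_F+|\sigma-\sigma_0|\le\epsilon$. Signs are fixed by continuity, and $\omega_k$ is evaluated at $(C_0,\sigma_0)$.*

When $s\log(ep/s)=o(\sqrt n)$, deleting $R^TR/n'$ from $\hat G_1$ gives the variance $\nu_k^2$; see Section A.3. Once $\psi\gg n^{-1/2}$, the SOFARI variance must therefore be increased by exactly $\sigma^4\sum_{j\ne k}\beta_j^2$. Plugging in the pilot and $\|R\|_F^2/(rn')$ estimates $\omega_k^2$ consistently.

### 3.4 Sharpness of the conditions

**Theorem 4 (Limits of orthogonality).** *Assume Conditions 1–5 with fixed $\bar d_j$, and let $\bar\psi=\min(\psi,1)$.*

*(a) Both $\mathcal L(d_k,\mathcal C(s,0))$ and $\mathcal L(|a^Tl_k|,\mathcal C(s,0))$ are at least of order $\bar\psi$.*

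*(b) If the noise covariance may be any matrix with eigenvalues in $[1/2,2]$, then $\mathcal L(|a^Tu_k|,\mathcal C(s,0))\gtrsim\bar\psi$.*

*(c) Suppose that $\Sigma_0$ has the eigenvalue $\lambda_+$, and the eigenvalue $\lambda_-$ with multiplicity at least $r$. Replace Condition 3(b) by $\bar d_{k+1}^2/\bar d_k^2\ge\lambda_-/\lambda_+$. Then $\mathcal L(|a^Tu_k|,\mathcal C(s,0))\gtrsim\bar\psi$ for some coordinate vector $a$.*

*(d) For every $\epsilon>0$ there is $c>0$ with the following property. Every test of $\mathcal C(s,0)$ against the members of $\mathcal C(s,\lambda_+)$ with $|l_1^T\Sigma l_2|\ge c\bar\psi$ has worst-case error probabilities summing to at least $1-\epsilon$.*

Take $s=p\ge n^2$. By Theorem 2 and part (a), an entry of the product $d_kl_k$ is estimable at the root-$n$ rate, although neither factor is consistently estimable.

Part (b) shows that some knowledge of the noise covariance is indispensable. Part (c) shows that the eigengap constant is sharp: below it, exact orthogonality gives length $n^{-1/2}$, and at or above it the term $\bar\psi$ returns. Finally, orthogonality shortens intervals only when $\rho\ll\bar\psi$. By part (d), it cannot be verified from the data in that range.

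## 4 Discussions

The orthogonality and eigengap conditions of SOFARI are the conditions under which the left factors need not be sparse. By Theorem 4(d), this benefit has to rest on knowledge of the subject matter.

Our results assume a Gaussian design and a fixed rank, and Theorems 2 and 3 take $\Sigma$ as known. The sparse estimates $\tilde V$ and $\tilde B$ are combinatorial, but we use only their sparsity and error bounds. When $s_v=q$ and $\tilde B=0$, every step runs in polynomial time. We have not studied finite-sample performance. The optimal constant when $\psi\asymp n^{-1/2}$ remains open, as does the case of an unknown but structured noise covariance.

# Supplementary Material

The symbols $O_P$ and $o_P$ are uniform over the parameter class, and $c$ denotes a positive constant that may change between occurrences.

## A Proofs of Theorems 1–4

By Lemma 1, the reduced matrix has an SVD $B=\sum_jb_jo_j^T$, with orthonormal $o_j\in\mathbb R^r$, such that for $j\ne m$,
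$$\|b_j-u_j\|=o_P(n^{-1/2}),\qquad|b_j^T\Sigma b_m|\le\rho d_jd_m+o_P\Big(\frac{d_j+d_m}{\sqrt n}\Big). \tag{A.1}$$
In the upper bounds we condition on the first fold. We write $E$ for $E\tilde V$, whose entries are independent $N(0,\sigma^2)$. Entries of $r\times r$ matrices refer to the basis $o_1,\dots,o_r$.

### A.1 Proof of Theorem 1

We write $n$ for the fold size. Let $x^{(1)}=T\gamma+\eta$ be the population regression. Then $\gamma$ has fewer than $s_{\max}$ nonzero entries and $\|\gamma\|\le c$. The vector $\eta\sim N(0,\sigma_\eta^2I)$ is independent of $T$, and $\sigma_\eta^2\in[\lambda_-,\lambda_+]$. With $\theta=B^Te_1$,
$$Z=\eta\theta^T+TM_0+E,\qquad\|M_0\|_F\le c .$$

**Part 1: The row $\theta$.** The entries of $\hat\Xi$ and $T^TTM_0/n$ are averages of sub-exponential variables, and the two matrices have the same mean. By Bernstein's inequality, $M_0$ is feasible with probability tending to one. On that event,
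$$\|T\hat M\|_F\le\|TM_0\|_F=O_P(\sqrt n),\qquad\|T^TT(M_0-\hat M)/n\|_{\max}\le2\lambda_n .$$
Write $Q=\eta\theta^T+Q_0$, where $Q_0=T(M_0-\hat M)+E$ is independent of $\eta$. It follows that $\|Q_0\|_F=O_P(\sqrt n)$ and $\|T^TQ/n\|_{\max}=O_P(\lambda_n)$.

The Lasso satisfies $\|\hat\gamma-\gamma\|_1=O_P(s_{\max}\lambda_n)$ and $\|T(\hat\gamma-\gamma)\|^2/n=O_P(s_{\max}\lambda_n^2)$ (Bickel et al., 2009; Raskutti et al., 2010). Replacing $\hat\eta$ by $\eta$ thus changes $Q^T\hat\eta/n$ and $\|\hat\eta\|^2/n$ by $O_P(s_{\max}\lambda_n^2)=o_P(n^{-1/2})$. Hence
$$\hat\theta-\theta=\frac{Q_0^T\eta}{n\sigma_\eta^2}+o_P(n^{-1/2}).$$

**Part 2: The direction $o_k$.** Let $G=B^T\Sigma B+\sigma^2I$. Its diagonal entries $\zeta_j$ are decreasing and separated, by Condition 3. Its other entries are $o_P(n^{-1/2})$, by (A.1). Also $\hat G-G=O_P(n^{-1/2})$. First-order perturbation of a simple eigenvector, as in Anderson (1963), gives
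$$\hat o_k-o_k=\sum_{j\ne k}\frac{(\hat G-G)_{jk}}{\zeta_k-\zeta_j}\,o_j+o_P(n^{-1/2}).$$

**Part 3: The limit.** Since $\theta^To_k=u_{k,1}+o_P(n^{-1/2})$,
$$\sqrt n(\hat u_{k,1}-u_{k,1})=\frac{\eta^TQ_0o_k}{\sqrt n\,\sigma_\eta^2}+\sqrt n\sum_{j\ne k}\frac{\theta^To_j}{\zeta_k-\zeta_j}(\hat G-G)_{jk}+o_P(1).$$
Condition on everything except $\eta$ and the second fold. The two terms are then independent.

The first is exactly normal, with variance $\varsigma_1^2=\|Q_0o_k\|^2/(n\sigma_\eta^2)$. Because $E$ is independent of $T(M_0-\hat M)$, we have $\varsigma_1^2\ge\sigma^2/\sigma_\eta^2-o_P(1)$. The second is a normalized sum of centered i.i.d. variables with bounded third moments. Its variance is $\varsigma_2^2+o_P(1)$, where
$$\varsigma_2^2=\sum_{j\ne k}(\theta^To_j)^2\zeta_j\zeta_k/(\zeta_k-\zeta_j)^2.$$
The Berry–Esseen theorem gives the normal limit after division by $(\varsigma_1^2+\varsigma_2^2)^{1/2}$.

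Finally, $\|Q-\hat\eta\hat\theta^T-Q_0\|_F=o_P(\sqrt n)$. So $\hat\varsigma^2=\varsigma_1^2+\varsigma_2^2+o_P(1)=O_P(1)$. ∎

### A.2 Proof of Theorem 2

**Part 1: The upper bound.** It suffices to show that, up to sign, the error of $\hat\vartheta$ is $O_P$ of the right side of (4).

Write $\theta_j=o_j^T\hat o$, with $\theta_k\ge0$, so that $1-\theta_k\le\sum_{j\ne k}\theta_j^2$. By Lemma 2 and (A.1),
$$|\hat\vartheta-a^Tu_k|=O_P\Big(n^{-1/2}+\sum_{j\ne k}d_j|\theta_j|+d_k\sum_{j\ne k}\theta_j^2\Big). \tag{A.2}$$
Each bound below implies $\theta_j=O_P(d_j/d_k)$ for $j>k$. The last sum is therefore dominated by the preceding one.

*Latent direction.* Apply Lemma 3 to $\hat G_1-\sigma^2I$, with the singular values of $B$ as scales. By Lemma 2, the matrix $\Gamma$ there has its spectrum in $[\lambda_--o_P(1),\lambda_++o_P(1)]$. Condition 3 supplies the required gap. Using (A.1), we obtain
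$$\theta_j=O_P\Big(\frac{\rho d_jd_k+(d_j+d_k)/\sqrt n}{(d_j\vee d_k)^2}\Big). \tag{A.3}$$
The error (A.2) is thus $O_P(n^{-1/2}+\rho d_k\mathbf 1_{k>1}+\rho d_{k+1}^2/d_k)$.

*Euclidean direction.* Suppose that $\psi\to0$. Lemma 3 then applies to $\hat G_0$, with $\Gamma=I+o_P(1)$. Its eigenvectors $\hat o_m^{\,0}$ satisfy
$$o_j^T\hat o_m^{\,0}=O_P\Big(\frac{\psi+(d_j+d_m)/\sqrt n}{(d_j\vee d_m)^2}\Big),\qquad j\ne m. \tag{A.4}$$
The error is thus $O_P(n^{-1/2}+\psi/d_{k-1}+\psi d_{k+1}/d_k^2)$.

*Hybrid direction.* Suppose that $k>1$ and $\rho,\psi\to0$. Let $\Pi$ project onto $\hat o_1^{\,0},\dots,\hat o_{k-1}^{\,0}$, and put $\epsilon_n=n^{-1/2}+\psi/d_{k-1}$. By (A.4),
$$\|(I-\Pi)o_j\|=O_P(\epsilon_n/d_j)\quad(j<k),\qquad\|\Pi o_j\|=O_P(\epsilon_n/d_{k-1})\quad(j\ge k).$$
The latent direction converges to $o_k$, so its projection has norm tending to one. Hence $\theta_j=O_P(\epsilon_n/d_j)$ for $j<k$. For $j>k$, the bound (A.3) holds with an additional $O_P(\epsilon_n/d_{k-1})$. The error is thus $O_P(n^{-1/2}+\psi/d_{k-1}+\rho d_{k+1}^2/d_k)$.

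*Choice of direction.* Passing to subsequences, we may assume that each of $\psi$ and $\rho$ either tends to zero or stays bounded away from zero.

- If $\psi\gtrsim1$, then $\bar d_1=O(1)$, because $\psi\le s\log(ep/s)/n$. The latent direction attains (4).
- If $\psi\to0$ and $\rho\gtrsim1$, the Euclidean direction attains (4).
- If both tend to zero, use the Euclidean direction when $\psi\le\rho\bar d_k\bar d_{k+1}$. Failing that, use the hybrid direction when $k>1$ and $\psi\le\rho\bar d_{k-1}\bar d_k$. Otherwise use the latent direction. Each choice attains both minima in (4).

**Part 2: The lower bound.** Suppose that two priors on $\mathcal C$ make $\vartheta$ constant, with values $\vartheta_0$ and $\vartheta_1$. Suppose also that the two marginal laws of the data are within total variation distance $\epsilon$. Under the first law, a valid interval contains both values with probability at least $1-2\alpha-\epsilon$. Hence, as in Cai and Guo (2017),
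$$\mathcal L(\vartheta,\mathcal C)\ge(1-2\alpha-\epsilon)\,|\vartheta_1-\vartheta_0| . \tag{A.5}$$

Take $\sigma=1$, and let only the first $r$ responses carry signal. Let $h_1,\dots,h_r$ be orthonormal eigenvectors of $\Sigma_0$, padded with zeros. We can choose them so that any one prescribed $h_j$ has $|a^Th_j|\ge p_0^{-1/2}$. Put
$$A=(\bar d_1h_1,\dots,\bar d_rh_r),\qquad\bar D=\operatorname{diag}(\bar d_j),\qquad G=A^T\Sigma A.$$
The matrix $G$ is diagonal.

For the term $n^{-1/2}$, prescribe $h_k$ and compare $A$ with $A+cn^{-1/2}h_ke_k^T$. The Kullback–Leibler divergence is at most $c^2\lambda_+/2$, so (A.5) applies for small $c$.

For the other terms, let $\pi(H_0,H_1)$ be the law of $C=A+W$, with $W$ from Lemma 4. By Definition 1,
$$C^TC=\bar D^2+\mu tI+H_0,\qquad C^T\Sigma C=G+tI+H_1,\qquad a^TC=a^TA. \tag{A.6}$$
Fix $j\in\{k-1,k+1\}\cap\{1,\dots,r\}$, and prescribe $h_j$. We may assume $\rho>0$. For a small constant $c_1$, set
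$$t=c_1\min(\rho\bar d_j\bar d_k,\psi),\qquad J=e_je_k^T+e_ke_j^T .$$
By Condition 3(c), $t\le cc_1$. Compare $\pi(0,0)$ with $\pi(\pm c_*tJ,0)$. By Lemma 4, their marginal laws are within $c\sqrt{c_1}$ of a common law. Under all three priors $\bar d_i^2\le d_i^2\le\bar d_i^2+2\mu t$, so Condition 3(a) holds.

Under $\pi(0,0)$ we have $V=I$, and the factors are exactly orthogonal. Under the other two priors, $V$ is a rotation in the $(j,k)$ plane by an angle $\pm\varphi$, where $0<\varphi<\pi/4$ and
$$\tan2\varphi=\frac{2c_*t}{|\bar d_k^2-\bar d_j^2|},\qquad\text{so that}\qquad\varphi\asymp\frac t{(\bar d_j\vee\bar d_k)^2}.$$
The only nonzero factor covariance is
$$|l_j^T\Sigma l_k|=\frac{|G_{jj}-G_{kk}|\sin\varphi\cos\varphi}{d_jd_k}\asymp\frac t{\bar d_j\bar d_k}. \tag{A.7}$$
This is at most $\rho$ for small $c_1$, so all three priors lie in $\mathcal C(s,\rho)$.

Put $x=\bar d_k|a^Th_k|$ and $y=\bar d_j|a^Th_j|\sin\varphi$. The target equals $x$ under $\pi(0,0)$, and $|x\cos\varphi\pm y|$ under the other two priors. If $x\cos\varphi\ge y$, the minus sign lowers the target by at least $y$. Otherwise the plus sign raises it by $y-x(1-\cos\varphi)\ge y/2$. Now (A.5) gives
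$$\mathcal L\gtrsim y\asymp t\,\bar d_j/(\bar d_j\vee\bar d_k)^2 .$$
The choices $j=k-1$ and $j=k+1$ yield the last two terms of (4). ∎

### A.3 Proof of Theorem 3

For $x\sim N(0,\Sigma)$ and an independent $\varepsilon\sim N(0,\sigma^2I_r)$, define
$$\Phi(x,\varepsilon)=(x^Tw)\varepsilon_k+\sum_{j\ne k}\beta_j\big\{(x^Tu_k)\varepsilon_j+\varepsilon_j\varepsilon_k\big\}.$$
Its terms are uncorrelated, so its variance is $\omega_k^2$. This variance is bounded away from zero, because $w-\sum\beta_ju_j=\Sigma^{-1}a$.

**Part (a).** By Lemma 2, $\Delta=B-\tilde B$ satisfies $\|\Delta\|_F=o_P(1)$. Substitute $R=X\Delta+E$ into $\hat\Delta$ and $\hat G_1$. Every centered average containing a factor $\Delta$ has conditional variance $o_P(1/n)$. With $\varepsilon_{ij}=(Eo_j)_i$, it follows from (A.1) that
$$a^T(\hat\Delta-\Delta)o_k=\frac1{n'}\sum_i(x_i^T\Sigma^{-1}a)\varepsilon_{ik}+o_P(n^{-1/2}),$$
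$$(\hat G_1)_{jk}=\frac1{n'}\sum_i\big\{(x_i^Tu_j)\varepsilon_{ik}+(x_i^Tu_k)\varepsilon_{ij}+\varepsilon_{ij}\varepsilon_{ik}\big\}+o_P(n^{-1/2}),\qquad j\ne k.$$
The eigenvector expansion from Section A.1 now gives
$$\hat\vartheta-a^Tu_k=\frac1{n'}\sum_i\Phi(x_i,\varepsilon_i)+o_P(n^{-1/2}).$$
Since $n'/n\to1$, the claim follows from the Berry–Esseen theorem.

If $s\log(ep/s)=o(\sqrt n)$, we can choose $n_1$ so that $\|\Delta\|_F^2=o_P(n^{-1/2})$. Deleting $R^TR/n'$ then removes only the terms $\varepsilon_{ij}\varepsilon_{ik}$, which proves the remark after the theorem.

**Part (b).** Evaluate all quantities at $(C_0,\sigma_0)$, and keep only the first $r$ responses. Set
$$\dot A=\sigma_0^2\Big(we_k^T+\sum_{j\ne k}\beta_ju_ke_j^T\Big),\qquad\dot H=\sigma_0^4\sum_{j\ne k}\beta_j(e_je_k^T+e_ke_j^T).$$
Let $P_\theta$ be the regression model with coefficient matrix $A_\theta=U_0+\theta\dot A$ and noise covariance $\sigma_0^2I+\theta\dot H$. This is a fixed smooth one-parameter family, since only the core covariates enter its likelihood ratios. Its score at zero is $\Phi$, so its Fisher information is $\omega_k^2$.

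Let $O_\theta$ be the smooth eigenvector matrix of $A_\theta^T\Sigma A_\theta+\theta\dot H$ with $O_0=I$. Put $\vartheta(\theta)=a^TA_\theta O_\theta e_k$. Then
$$\vartheta'(0)=\sigma_0^2a^Tw+\sum_{j\ne k}\beta_j\big(\sigma_0^2u_j^T\Sigma w+\sigma_0^2\beta_jz_k+\sigma_0^4\beta_j\big)=\omega_k^2 .$$
The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives
$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{h\in I}\ \mathbb E_{h/\sqrt n}\,\ell\big(\sqrt n\{T_n-\vartheta(h/\sqrt n)\}\big)\ge\mathbb E\,\ell\big(N(0,\omega_k^2)\big). \tag{A.8}$$

The laws $P_\theta$ need not belong to our model, but they can be approximated by mixtures over it. Choose $t$ with $n^{-1/2}\ll t\ll\psi$, so that $t\to0$. For $\theta=h/\sqrt n$, set
$$H_1=\theta\dot H,\qquad H_0=O_\theta D^2O_\theta^T-A_\theta^TA_\theta .$$
Both matrices are $O(n^{-1/2})$, so Lemma 4 applies for large $n$. Take $C=A_\theta+W$ and $\sigma^2=\sigma_0^2-t$. Then
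$$C^TC=O_\theta D^2O_\theta^T+\mu tI,\qquad C^T\Sigma C=A_\theta^T\Sigma A_\theta+\theta\dot H+tI .$$
The matrix $O_\theta$ diagonalizes both. Hence $(C,\sigma)\in\mathcal C(s,0)$ and $a^Tu_k=\vartheta(\theta)$. Moreover, $\|C-C_0\|_F\to0$.

By Lemma 4, the mixture is within total variation distance $c\sqrt{t/\psi}\to0$ of the law of $n$ observations from $P_\theta$. Since $\ell$ is bounded, (A.8) proves the claim. ∎

### A.4 Proof of Theorem 4

Use the priors of Section A.2 with $t=c_1\bar\psi$. In each case we compare $\pi(0,0)$ with a second prior that has the same approximating law in Lemma 4.

(a) Prescribe $h_k$ and take $\pi(c_*te_ke_k^T,0)$. Both matrices in (A.6) remain diagonal. The quantities $d_k$ and $|a^Tl_k|=\bar d_k|a^Th_k|/d_k$ change by order $t$. Apply (A.5).

(b) For a small constant $c_2$, take
$$H_0=\pm c_2tJ,\qquad H_1=\kappa H_0,\qquad\kappa=\frac{G_{kk}-G_{jj}}{\bar d_k^2-\bar d_j^2},$$
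and give the noise the covariance $I-H_1$. On the $(j,k)$ block, $C^T\Sigma C-\kappa C^TC$ is a multiple of the identity. The factors are therefore exactly orthogonal. The rotation angle is of order $t$, and the argument of Section A.2 applies.

(c) Start with orthonormal eigenvectors $h_1,\dots,h_r$ for $\lambda_-$. Rotate $h_{k+1}$ toward an eigenvector for $\lambda_+$ until $h_{k+1}^T\Sigma h_{k+1}=\lambda_-\bar d_k^2/\bar d_{k+1}^2$. Then $G$ is still diagonal, and $G_{kk}=G_{k+1,k+1}$. Take $j=k+1$ and the priors $\pi(\pm c_*tJ,0)$. By the equality in (A.7), the factors remain exactly orthogonal. Choose a coordinate vector $a$ with $|a^Th_{k+1}|\ge p_0^{-1/2}$, and conclude as before.

(d) Take $\pi(c_*tJ,0)$ with $(j,k)=(1,2)$. By (A.7), $|l_1^T\Sigma l_2|\asymp t$. The two marginal laws are within $c\sqrt{c_1}$, which is at most $\epsilon$ for small $c_1$. ∎

## B Some key lemmas and their proofs

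### B.1 Lemma 1 and its proof

**Lemma 1.** *Assume Conditions 1–4. Let the first fold have size $n_1$, and suppose that $\tau=s_v\log(eq)/n_1\to0$. Then $B=C\tilde V$ has an SVD $\sum_jb_jo_j^T$ with $\|b_j-u_j\|=O_P(\tau)$ and $v_j^T\tilde Vo_j=1+O_P(\tau)$.*

*Proof.* Let $P=VV^T$, $\tilde P=\tilde V\tilde V^T$ and $F=DV^T(I-\tilde P)$. Expanding $\|Y\tilde P\|_F^2\ge\|YP\|_F^2$ and using $\operatorname{tr}(\tilde P-P)=0$ gives
$$\|XLF\|_F^2\le-2\langle L^TX^TE,F\rangle+\langle E^TE-n_1\sigma^2I,\ \tilde P-P\rangle .$$
The left side is at least $n_1\lambda_-\|F\|_F^2/2$ with probability tending to one.

For the first term on the right, $F$ has at most $2s_v$ nonzero columns, and $\|L^TX^TE\|_{\max}=O_P(\sqrt{n_1\log(eq)})$.

For the second, $\tilde P-P$ has rank at most $2r$ and is supported on a principal submatrix of order at most $2s_v$. By a union bound, all such submatrices of $E^TE-n_1\sigma^2I$ have operator norm $O_P(n_1\sqrt\tau)$. Also $\|\tilde P-P\|_F=\sqrt2\|V^T(I-\tilde P)\|_F\le\sqrt2\|F\|_F$.

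The right side is therefore $O_P(n_1\sqrt\tau)\|F\|_F$, and so $\|F\|_F^2=O_P(\tau)$.

Now $BB^T=CC^T-LFF^TL^T$. The eigenvalue $d_j^2$ of $CC^T$ is at distance at least $\delta d_j^2$ from the others. By the Weyl and Davis–Kahan inequalities, $d_j$ moves by $O_P(\tau/d_j)$ and $l_j$ moves by $O_P(\tau/d_j^2)$. This proves the first claim. The second follows from $l_j^Tb_j=d_jv_j^T\tilde Vo_j$. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Assume Conditions 1–4, and let $\Delta=B-\tilde B$. The least-squares pilot computed from $n_1\gg s\log(ep/s)$ observations satisfies $\|\Delta\|_F^2=O_P(s\log(ep/s)/n_1)$. For the construction of Section 2.2, we have $\|a^T(\hat\Delta-\Delta)\|=O_P(n^{-1/2})$ and, for all $j,m$,*
$$(\hat G_1-B^T\Sigma B-\sigma^2I)_{jm}=O_P\Big(\frac{d_j+d_m}{\sqrt n}\Big),\qquad(\hat G_0-B^TB)_{jm}=O_P\Big(\frac{d_j+d_m}{\sqrt n}+\psi\Big).$$

*Proof.* The matrix $\Delta$ has at most $2s$ nonzero rows. For the least-squares pilot, $\|X\Delta\|_F^2\le2|\langle E,X\Delta\rangle|$. A union bound over supports gives $\|X\Delta\|_F^2=O_P(s\log(ep/s))$. It also gives $\|X\Delta\|_F^2\ge n_1\lambda_-\|\Delta\|_F^2/2$ with probability tending to one (Raskutti et al., 2011). This proves the first claim.

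For either pilot, we may now condition on the first two folds and assume that $\|\Delta\|_F\le c$ and $\|\tilde Bo_j\|\le cd_j$. For a unit vector $h$, the estimate $\hat\Delta h$ is unbiased for $\Delta h$. Its covariance is
$$\big\{(\sigma^2+h^T\Delta^T\Sigma\Delta h)\Sigma^{-1}+\Delta hh^T\Delta^T\big\}/n'\ \preceq\ cI/n. \tag{B.1}$$
This gives the bound on $a^T(\hat\Delta-\Delta)$. Next,
$$\hat G_1-B^T\Sigma B-\sigma^2I=2\operatorname{sym}\{\tilde B^T\Sigma(\hat\Delta-\Delta)\}+(R^TR-\mathbb ER^TR)/n',$$
$$\hat G_0-B^TB=2\operatorname{sym}\{\tilde B^T(\hat\Delta-\Delta)\}+\operatorname{sym}(\hat\Delta_S^T\hat\Delta_S'-\Delta_S^T\Delta_S)-\Delta_{S^c}^T\Delta_{S^c}.$$
Chebyshev's inequality handles the first identity and the first term of the second.

Given $S$, the middle term of the second identity is centered. By (B.1) and independence, its entries have variance at most $c(1/n+|S|/n^2)\le c(1/n+\psi^2)$.

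It remains to show that $\|\Delta_{S^c}\|_F^2=O_P(\psi)$ when $3s^2<p$. The argument is a screening step in the spirit of Carpentier et al. (2022). On the last fold, condition on the $j$th column of $R$. Gaussian conditioning gives
$$\hat\Delta''e_j=\chi_j\,\Delta e_j+\mathcal Ne_j,\qquad\chi_j=\frac{\|Re_j\|^2}{\mathbb E\|Re_j\|^2},$$
where $\mathcal Ne_j$ is centered Gaussian with coordinate variances at most $c\chi_j/n$. With probability tending to one, all $\chi_j$ lie in $[1/2,2]$.

Let $\tau_*^2=K\log(e+p/s^2)/n$. On the preceding event, the expected number of rows of $\mathcal N$ with norm above $\tau_*$ is at most $2rp(e+p/s^2)^{-K/c}$. For large $K$, this is an arbitrarily small multiple of $s^2$. So, with probability arbitrarily close to one, at most $s^2+2s\le3s^2$ rows of $\hat\Delta''$ have norm above $\tau_*$. Every row outside $S$ then has norm at most $\tau_*$.

Let $S_0$ be the row support of $\Delta$. We conclude that
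$$\|\Delta_{S^c}\|_F^2\le8\big(2s\tau_*^2+\|\mathcal N_{S_0}\|_F^2\big)=O_P(\psi).\qquad∎$$

### B.3 Lemma 3 and its proof

**Lemma 3.** *Let $M=D\Gamma D$, where $D=\operatorname{diag}(d_j)$ is positive definite and $\Gamma$ is symmetric with spectrum in $[\gamma_-,\gamma_+]\subset(0,\infty)$. Suppose that $\gamma_+d_{j+1}^2\le(1-\delta')\gamma_-d_j^2$ for some $\delta'>0$. Suppose also that, for some $\kappa_0,\kappa_1,\kappa_2\ge0$,*
$$|M_{jm}|\le K_{jm}:=\kappa_2d_jd_m+\kappa_1(d_j+d_m)+\kappa_0\qquad(j\ne m).$$
*Then the $k$th unit eigenvector $\theta$ of $M$ satisfies $|\theta_j|\le cK_{jk}/(d_j\vee d_k)^2$ for $j\ne k$. The constant $c$ depends only on $r$, $\gamma_\pm$ and $\delta'$.*

*Proof.* Since $\gamma_-D^2\preceq M\preceq\gamma_+D^2$, the $k$th eigenvalue $z$ lies in $[\gamma_-d_k^2,\gamma_+d_k^2]$. Likewise $M_{jj}\in[\gamma_-d_j^2,\gamma_+d_j^2]$. Hence
$$|z-M_{jj}|\ge\delta'\gamma_-(d_j\vee d_k)^2 .$$
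Moreover $\gamma_-\|D\theta\|^2\le z$, so $d_m|\theta_m|\le cd_k$ for every $m$. Together with $|\theta_m|\le1$, this gives $K_{jm}|\theta_m|\le cK_{jk}$. The claim follows from $(z-M_{jj})\theta_j=\sum_{m\ne j}M_{jm}\theta_m$. ∎

### B.4 Lemma 4 and its proof

Let $P_{A,\Omega}$ be the law of $n$ observations with a $p\times r$ coefficient matrix $A$ and noise covariance $\Omega$. Put $\mu=(\lambda_f^{-1}+\lambda_g^{-1})/2$. The next lemma says that the data see a block of weak coefficients only through $W^T\Sigma W$, while $W^TW$ can be varied separately.

**Lemma 4.** *Under Condition 5 there is $c_*\in(0,\mu]$ such that the following holds for all large $n$. Let $t>0$, and let $H_0,H_1$ be symmetric $r\times r$ matrices with operator norms at most $c_*t$. Then there is a random matrix $W$, with at most $s/2$ nonzero rows and with columns in the span of the $f_i$ and $g_i$, such that*
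$$W^TW=\mu tI+H_0,\qquad W^T\Sigma W=tI+H_1 .$$
*Moreover, for every $A$ and every $\Omega\succeq I/4$,*
$$\mathrm{TV}\big(\mathbb E_WP_{A+W,\Omega},\ P_{A,\Omega+tI+H_1}\big)\le c\sqrt{t/\psi}.$$

*Proof.* **Construction.** Since $\lambda_f\ne\lambda_g$, the equations
$$K_f+K_g=tI+H_1,\qquad K_f/\lambda_f+K_g/\lambda_g=\mu tI+H_0$$
have a unique solution. It is $K_f=K_g=tI/2$ when $H_0=H_1=0$. For small $c_*$, both matrices therefore lie between $0$ and $tI$. Let $m_1,\dots,m_{2r}$ be the columns of $K_f^{1/2}$ followed by those of $K_g^{1/2}$. Then $0<\|m_i\|^2\le t$.

Put $N'=\lfloor N/r\rfloor$ and $s'=\lfloor\min\{s/(8r),\sqrt{N'}\}\rfloor$. Treating $s\le\sqrt p$ and $s>\sqrt p$ separately shows that
$$s'\log(1+N'/s'^2)\asymp n\psi. \tag{B.2}$$
Form $r$ disjoint groups of $N'$ vectors $f$, followed by $r$ disjoint groups of $N'$ vectors $g$. Independently for each group $i$, let $\xi_i$ be the sum of $s'$ randomly chosen members, scaled so that $\xi_i^T\Sigma\xi_i=1$. Then $W=\sum_i\xi_im_i^T$ has the required support and Gram matrices.

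**Reduction to one response.** Replace the vectors $X\xi_i$, one at a time, by independent $N(0,I_n)$ vectors. After $2r$ steps we reach $P_{A,\Omega+tI+H_1}$.

At step $i$, write $E=\varepsilon m_i^T/(2\|m_i\|)+E'$, where $\varepsilon\sim N(0,I_n)$ is independent of $E'$. This is possible because $\Omega\succeq I/4$. Put $\kappa=4\|m_i\|^2\le4t$. Before and after the step, the data are the same randomized function of a pair $(X,y)$. Before it, $y=\sqrt\kappa X\xi_i+\varepsilon$. After it, $y\sim N(0,(1+\kappa)I_n)$ is independent of $X$. It suffices to compare these two laws.

**The chi-square bound.** This last calculation is the standard one for sparse detection with unknown variance (Verzelen and Gassiat, 2018). Let $\xi,\xi'$ be independent copies of $\xi_i$, and put $x=\xi^T\Sigma\xi'\in[0,1]$. Gaussian integration gives
$$1+\chi^2=\mathbb E\Big(1-\frac{\kappa x}{1+\kappa}\Big)^{-n}\le\mathbb E\,e^{n\kappa x}.$$
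The variable $s'x$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $s'$ and $s'/N'$ (Hoeffding, 1963). Hence
$$1+\chi^2\le\exp\Big\{\frac{s'^2}{N'}\big(e^{n\kappa/s'}-1\big)\Big\}.$$
Let $\epsilon=n\kappa/\{s'\log(1+N'/s'^2)\}$, which is at most $ct/\psi$ by (B.2). If $\epsilon\le1$, the inequality $(1+u)^\epsilon-1\le\epsilon u$ gives $\chi^2\le e^\epsilon-1$. The total variation distance is then at most $\sqrt\epsilon$. This bound is trivial if $\epsilon>1$. Summing over the $2r$ steps completes the proof. ∎
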